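# Directed Graph Sampling via Gershgorin Disc Alignment with a Tight Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Gershgorin disc alignment samples a directed graph by choosing $K$ nodes, marked by a diagonal $0/1$ matrix $A$, together with a diagonal scaling $S$, to maximize the smallest disc left-end of $S(\delta A+\rho L_{rw})S^{-1}$. While a fast heuristic exists, it has no guarantee relative to the optimum $\Lambda^*$. We show that, unless P = NP, the best approximation ratio achievable in polynomial time is $\Theta(\ln(2+\eta))$, where $\eta=\delta/\Lambda^*$. Concretely, we give a deterministic algorithm that uses exactly $K$ samples and attains this ratio on every weighted directed graph, with no further dependence on the graph size. With $O(\epsilon^{-3}K\ln(2+\eta))$ samples, it attains $(1-\epsilon)\Lambda^*$. The algorithm consists of two local searches on determinants and computes no eigenvectors. Its analysis rests on an inequality for inverse M-matrices, which bounds the joint effect of many disc shifts by a sum of logarithms. A reduction from vertex cover gives the matching lower bound.

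## 1. Introduction

*Graph sampling* asks at which nodes a signal should be observed so that the rest of it can be recovered reliably [1]. Under the E-optimality criterion [2], this means maximizing the smallest eigenvalue of a matrix that depends on the chosen nodes. *Gershgorin disc alignment sampling* (GDAS) [3] replaces that eigenvalue by the smallest left-end of suitably scaled Gershgorin discs. Li, Zhao and Cheung [4] carried this idea to directed graphs. They lower-bounded the E-optimal objective in terms of the discs of the asymmetric matrix $\delta A+\rho L_{rw}$, and aligned these discs with GDAS. The same optimization problem arises when $K$ leaders with feedback gain $\delta$ are chosen to make a directed consensus network converge as fast as possible.

Earlier approaches to such problems fall into two groups: i) continuous relaxations, and ii) greedy selection. In the first group, [5] optimized the dominant eigenvalue of a directed network over continuous allocations, and [6] derived convex bounds for directed leader selection under $\mathcal H_2$ and $\mathcal H_\infty$ criteria. Neither gives an approximation ratio for a choice of $K$ nodes.

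In the second group, GDAS approximates a set cover problem whose sets are computed one sample at a time, so its guarantee does not refer to the alignment optimum. For undirected graphs, [7] studied greedy maximization of the smallest grounded Laplacian eigenvalue, and [8] gave bicriteria algorithms for reducing the spectral radius. The method of [9] reaches an eigenvalue threshold with a size bound that depends on the greedy run, and it treats asymmetric matrices through a sufficient condition with a scaling fixed in advance. For directed graphs, [10] obtained a greedy guarantee for a different objective, which is linear in the inverse matrix.

The main difficulty on a directed graph is that the samples and the scaling must be found together. A good sample set may leave long one-way paths. Such paths do not affect the eigenvalue, but they make the entries of the scaling vary exponentially. The continuous relaxation is also weak, because the benefit of a shift $\delta$ at one node can be only logarithmic in $\delta$.

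In this paper, we determine the approximability of the directed alignment problem. Let $\Lambda^*$ be its optimum and $\eta=\delta/\Lambda^*$. We give an $O(\ln(2+\eta))$-approximation that respects the budget exactly, and a $(1-\epsilon)$-approximation with logarithmic oversampling (Proposition 1). We then prove that the ratio is optimal up to a constant factor for every sufficiently large bound on $\eta$ (Proposition 3). The algorithm works only with determinants, which do not depend on the scaling, and it recovers the scaling at the end. *To our knowledge, this is the first approximation guarantee for disc alignment, or for the convergence rate of leader selection, on general directed graphs.*

## 2. Preliminaries

Let a directed graph have node set $\mathcal V=\{1,\dots,N\}$, non-negative adjacency matrix $W$ and out-degree matrix $D$. As in [4], it has no self-loops or sinks, and some node is reachable from all others. Its random-walk Laplacian is $L_{rw}\triangleq I-D^{-1}W$. For $\mathcal T\subseteq\mathcal V$, let $A_{\mathcal T}$ be the diagonal indicator matrix of $\mathcal T$, and let $X[\mathcal T]$ be the principal submatrix of $X$ on $\mathcal T$. For a scalar $s$, we write $X+s$ for $X+sI$. Inequalities between vectors or matrices are entrywise.

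A *Z-matrix* is a real square matrix with non-positive off-diagonal entries. The least real part $\lambda_{\min}(X)$ of its eigenvalues is itself an eigenvalue. We call $X$ *stable* (a nonsingular M-matrix) if $\lambda_{\min}(X)>0$, and then write
$$g_i(X)\triangleq (X^{-1})_{ii},\qquad h_i(X)\triangleq 1+g_i(X).$$
We use three standard facts about Z-matrices [11]. The concavity in (M1) is due to Cohen [12].

**(M1)** $\lambda_{\min}(X)$ is a non-decreasing concave function of the diagonal of $X$, and $\lambda_{\min}(X[\mathcal T])\ge\lambda_{\min}(X)$. If $Xv\ge sv$ for some $v>0$, then $\lambda_{\min}(X)\ge s$. If $Xv\le sv$ for some nonzero $v\ge0$, then $\lambda_{\min}(X)\le s$.

**(M2)** If $X$ is stable, then its principal minors are positive, $0<g_i(X)\le1/\lambda_{\min}(X)$, and
$$(X^{-1})_{xz}=\sum_{x=x_0,\dots,x_k=z}\frac{\prod_{j=1}^k|X_{x_{j-1}x_j}|}{\prod_{j=0}^kX_{x_jx_j}},$$
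where the sum runs over all walks with $x_{j-1}\ne x_j$. Hence each entry of $X^{-1}$ is a non-negative, non-increasing, convex function of the diagonal, and whether it vanishes does not depend on the diagonal. Also, $X[\mathcal T]^{-1}\le X^{-1}[\mathcal T]$.

**(M3)** If $X$ is stable and $B\ge0$ is diagonal, then $X-B$ is stable if and only if $X^{-1}B$ has spectral radius below $1$. Adding a real number $d$ to $X_{ii}$ multiplies the determinant by $1+d\,g_i(X)$, and it preserves stability exactly when this factor is positive.

## 3. Problem Formulation

We first recall the alignment problem of [4] and rewrite it as an eigenvalue problem. We then state our main result.

### 3.1. Disc Alignment on a Directed Graph

**Alignment objective.** The smallest disc left-end of a matrix $X$ is $\lambda^-_{\min}(X)\triangleq\min_i(X_{ii}-\sum_{j\ne i}|X_{ij}|)$. Given $\delta,\rho>0$ and $Q=\rho L_{rw}$, the method `GDA-Direct` of [4] addresses
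$$\Lambda^*\triangleq\max_{|\mathcal T|=K}\ \sup_{S}\ \lambda^-_{\min}\big(S(\delta A_{\mathcal T}+Q)S^{-1}\big),\tag{1}$$
where $S$ is positive and diagonal. In [4], the square of a non-negative left-end, divided by a constant independent of $\mathcal T$, serves as a lower bound on the E-optimal objective $\lambda_{\min}(A_{\mathcal T}+\mu L_{rw}^\top L_{rw})$. Our results concern (1), and we make no claim about the tightness of that lower bound.

**Eliminating the scaling.** Let $X$ be a Z-matrix and $t<\lambda_{\min}(X)$. Then $v=(X-t)^{-1}\mathbf 1$ is positive. With $S=\operatorname{diag}(v)^{-1}$, the $i$-th left-end of $SXS^{-1}$ is $t+1/v_i>t$. Together with Gershgorin's theorem, this gives
$$\Lambda^*=\max_{|\mathcal T|=K}\Lambda(\mathcal T),\qquad \Lambda(\mathcal T)\triangleq\lambda_{\min}(\delta A_{\mathcal T}+Q).$$
Note that $\Lambda(\mathcal T)$ is also the asymptotic decay rate of $\dot x=-(\delta A_{\mathcal T}+Q)x$.

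### 3.2. Approximating the Alignment Optimum

We allow $Q$ to be any rational Z-matrix with $\lambda_{\min}(Q)\ge0$, and $\delta$ to be any rational number with $0<\Lambda^*\le\delta$. This covers $Q=\rho L_{rw}$ with $K\ge1$: here $Q\mathbf 1=\mathbf 0$, and sampling a node reachable from all others gives a stable matrix. Define
$$\eta\triangleq\frac{\delta}{\Lambda^*},\qquad \sigma\triangleq\delta\max_i g_i(Q+\Lambda^*).$$
By (M2), $\sigma\le\eta$. We prove the guarantee in terms of the smaller parameter $\sigma$.

**Proposition 1.** *There are an absolute constant $C$ and deterministic algorithms that return a set $\mathcal T$ and a scaling $S$ with the following guarantees.*

*(a) In polynomial time, $|\mathcal T|=K$ and*
$$\lambda^-_{\min}\big(S(\delta A_{\mathcal T}+Q)S^{-1}\big)\ \ge\ \frac{\Lambda^*}{C\ln(2+\sigma)}\ \ge\ \frac{\Lambda^*}{C\ln(2+\eta)}.$$

*(b) For rational $0<\epsilon\le1/2$, in time polynomial in the input size and $1/\epsilon$,*
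$$|\mathcal T|\le C\epsilon^{-3}K\ln(2+\sigma)\quad\text{and}\quad \lambda^-_{\min}\big(S(\delta A_{\mathcal T}+Q)S^{-1}\big)\ge(1-\epsilon)\Lambda^*.$$

The ratio in (a) is constant when $\sigma$ is bounded, and it is $O(\ln N)$ when $\eta$ is polynomial in $N$.

Such a ratio cannot be proved by comparison with the relaxation $0\le A_{ii}\le1$. Take a directed cycle with $K=\rho=1$ and fixed $\delta$. Then $(1-\Lambda^*)^{N-1}(1-\Lambda^*+\delta)=1$, so $\Lambda^*\sim\ln(1+\delta)/N$ and $\sigma\to1+\delta$ as $N\to\infty$. The relaxation attains $\delta/N$.

## 4. The Proposed GDA-Det Method

We first describe a procedure that moves all left-ends beyond a given target. We then bound the number of samples it uses and deduce Proposition 1. Dividing $Q$ by $\delta$, we assume $\delta=1$, and we write $Q_{\mathcal F}\triangleq Q+A_{\mathcal F}$.

### 4.1. Local Search on Determinants

The procedure takes a *target* $t$ and a *reference level* $\theta$, which is a guess for $\Lambda^*$. They are rational and satisfy $0<t<\theta\le1$. Set
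$$\nu\triangleq1-t/\theta,\qquad R\triangleq\lceil2^{14}/\nu^2\rceil,\qquad J\triangleq\lceil\log_2(6R/\theta)\rceil.$$

**Anchors.** The first search finds regions that hold a random walk for so long that every good solution must sample them. It places one *anchor* in each such region, using the objective
$$\Psi_1(\mathcal F)\triangleq12^{-|\mathcal F|}\,\frac{\det(Q_{\mathcal F}+t)}{\det(Q_{\mathcal F}+\theta)}.$$

**Partial shifts.** The second search gives each node outside $\mathcal F$ a shift $u_i\in[0,1]$, and keeps $u_i=0$ on $\mathcal F$. Let $U=\operatorname{diag}(u)$ and $M=Q_{\mathcal F}+U$. We call $u$ *feasible* if $M-t$ is stable, and define
$$\Psi_2(u)\triangleq\frac{\det(M-t)}{4^{|\operatorname{supp}u|}\Big(\det(M+\theta)\prod_i(1+u_i)\Big)^{R}}.$$
The numerator is a barrier that keeps the eigenvalue above $t$. The denominator charges both for using a node and for the size of its shift.

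Local search on determinants is classical in subset selection [13]. The barrier is in the spirit of [14], and the use of a log-determinant penalty is borrowed from rank minimization [15].

> **Algorithm 1:** One run of `GDA-Det`
>
> **Input:** $Q$, target $t$, reference level $\theta$.
> **Output:** sample set $\mathcal T$, scaling $S$.
>
> 1. Set $\mathcal F=\emptyset$.
> 2. While adding or removing one node at least doubles $\Psi_1(\mathcal F)$, do so.
> 3. Set $u_i=1$ for all $i\notin\mathcal F$.
> 4. A move replaces one $u_i$, $i\notin\mathcal F$, by $u_i\pm2^{-j}$ clipped to $[0,1]$, where $0\le j\le J$. While some move keeps $u$ feasible and at least doubles $\Psi_2(u)$, make it.
> 5. Return $\mathcal T=\mathcal F\cup\operatorname{supp}u$ and $S=\operatorname{diag}((M-t)^{-1}\mathbf 1)^{-1}$.

Line 3 gives $M=Q+1$, which is feasible because $t<1$. At the end, $Q_{\mathcal T}$ is $M$ plus a non-negative diagonal matrix. By Sec. 3.1, all left-ends of $SQ_{\mathcal T}S^{-1}$ therefore exceed $t$.

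### 4.2. Analysis of the Number of Samples

Algorithm 1 is not told the budget $K$. It nevertheless competes with every sample set that reaches the level $\theta$. Define
$$\kappa\triangleq1+\big\lceil\log_2\max_ih_i(Q+\theta)\big\rceil.$$

**Proposition 2.** *If $\theta\le\Lambda^*$, then Algorithm 1 returns a set with*
$$|\mathcal T|\le K+2^{30}\,\frac{\kappa\,t}{\nu^3\,\theta}\,K.\tag{2}$$
*If in addition $t\le2^{-32}\theta/\kappa$, then $|\mathcal T|\le K$.*

The proof is given in Appendix A. Its main tool, Lemma 2, says that shifts $b_i$ lower the logarithm of an entry of the inverse by no more than the first-order effect of the smaller shifts $\ln(1+b_ig_i)/g_i$. This lets us compare a local optimum of $\Psi_2$ with a global optimum of (1), and it is the only source of the factor $\kappa$.

The anchors make the budget exact. Each anchor is matched with its own optimal sample, and the second search is charged only to the $K-|\mathcal F|$ unmatched samples.

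### 4.3. GDA-Det for a Given Budget

*Proof of Proposition 1.* For (a), run Algorithm 1 with $\theta=1,\frac12,\frac14,\dots$ and $t=2^{-32}\theta/\kappa$, until $|\mathcal T|\le K$. By Proposition 2, we stop at some $\theta\ge\Lambda^*/2$. Lemma 1(i) in Appendix A gives $g_i(Q+\theta)\le2g_i(Q+\Lambda^*)$, so $\kappa=O(\ln(2+\sigma))$. Padding $\mathcal T$ to $K$ nodes only moves discs to the right.

For (b), use $\theta=(1-\epsilon/2)^j$ for $j=0,1,\dots$ and $t=(1-\epsilon/2)\theta$, until (2) holds. We stop at some $\theta\ge(1-\epsilon/2)\Lambda^*$. Then $t\ge(1-\epsilon)\Lambda^*$, $\nu=\epsilon/2$, and $\kappa$ is bounded as before.

It remains to bound the running time. By (M2), the derivative of $\ln\det(Q+s)$ lies in $[0,N/s]$ for $s>0$. Thus $\Psi_1$ starts at no less than $(t/\theta)^N$. It never exceeds $1$, so line 2 makes at most $N\log_2(\theta/t)$ changes.

Similarly, $\Psi_2\le\det(M+\theta)^{1-R}\le\det(Q+\theta)^{1-R}$ throughout. At line 3, $\Psi_2$ is at least $(\nu/8)^N(\theta/4)^{RN}$ times this upper bound. Hence line 4 makes $O(RN\ln(2/\theta))$ moves.

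By (M3), each candidate is tested using diagonal entries of two inverse matrices. After an accepted change, these inverses are updated in $O(N^2)$ operations. Every $u_i$ is a multiple of $2^{-J}$. Moreover, $\ln\eta$ is polynomial in the input size, since $\Lambda^*$ is a nonzero eigenvalue of a rational matrix. Exact rational arithmetic therefore runs in the stated time. ∎

In summary, part (a) takes $O(N^3\ln^3(2+\eta))$ arithmetic operations.

## 5. Hardness of Approximation

We next show that the logarithm is necessary. An algorithm has *ratio* $\alpha$ if its output satisfies $\Lambda(\mathcal T)\ge\Lambda^*/\alpha$.

**Proposition 3.** *Consider (1) with $\delta=1$ and $Q=L_{rw}$ on strongly connected directed graphs.*

*(a) Fix any $\eta_0\ge4^6$. Unless P = NP, no polynomial-time algorithm using $K$ samples has ratio $(\ln\eta_0)/11$ on all instances with $\eta\le\eta_0$. This holds even for out-degree at most $4$.*

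*(b) Fix any $\epsilon>0$. Unless P = NP, no polynomial-time algorithm using $K$ samples has ratio $N^{1-\epsilon}$ on all instances.*

*(c) Fix any $\alpha\ge1$. A polynomial-time algorithm with ratio $\alpha$ that uses at most $\alpha K$ samples would give an $\alpha$-approximation for directed feedback vertex set.*

The proof is given in Appendix B. Part (a) matches Proposition 1(a) up to a constant factor.

Directed feedback vertex set is hard to approximate within any constant under the Unique Games Conjecture [16], and a recent preprint [17] states the same under P ≠ NP. Thus (c) shows that constant oversampling cannot remove the dependence on $\eta$ either.

## 6. Conclusion

We showed that the best polynomial-time approximation ratio for disc alignment on directed graphs is $\Theta(\ln(2+\delta/\Lambda^*))$, unless P = NP. Two local searches on determinants attain this ratio with exactly $K$ samples. With logarithmic oversampling, they come within $1-\epsilon$ of the optimum. These are worst-case results: the constants are large and were not optimized, and we report no experiments. It remains open whether the same ratio can be reached in nearly linear time.

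## Appendix A. Proof of Proposition 2

We need five lemmas. The first three hold for general Z-matrices, and the last two describe the two local optima.

**Lemma 1.** *(i) Let $X,Y$ be Z-matrices that differ only on the diagonal, with $\lambda_{\min}(X)\ge0$ and $Y$ stable. For $0<\alpha\le1$, the matrix $(1-\alpha)X+\alpha Y$ is stable, and*
$$g_i\big((1-\alpha)X+\alpha Y\big)\le g_i(Y)/\alpha.$$
*(ii) Let $X$ be stable, $G=X^{-1}$ and $s>0$. The ratios $G_{ji}/G_{ii}$, $G_{ij}/G_{ii}$ and $h_i(X)/h_i(X+s)$ are non-increasing in the diagonal of $X$.*

*Proof.* Let $\mathcal C=\mathcal V\setminus\{i\}$.

(i) Stability follows from (M1). On stable matrices $Z$, the function
$$1/g_i(Z)=Z_{ii}-Z_{i,\mathcal C}\,Z[\mathcal C]^{-1}Z_{\mathcal C,i}$$
is positive, and by (M2) it is concave in the diagonal. Apply this to $X+\xi$ and $Y$, and let $\xi\downarrow0$.

(ii) Block inversion gives $G_{\mathcal C,i}/G_{ii}=-X[\mathcal C]^{-1}X_{\mathcal C,i}$, which is non-increasing by (M2). The same argument applies to row $i$. Further,
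$$-\frac{d}{d\xi}\ln h_i(X+\xi)\Big|_{\xi=0}=\frac{G_{ii}^2}{1+G_{ii}}\sum_j\frac{G_{ij}}{G_{ii}}\,\frac{G_{ji}}{G_{ii}}.$$
Each factor is non-negative and non-increasing in the diagonal. Integrating along the segment from $X$ to $X+s$ proves the last claim. ∎

**Lemma 2.** *Let $X$ be stable, $B=\operatorname{diag}(b)\ge0$, $G=X^{-1}$ and $G'=(X+B)^{-1}$. Define*
$$y_i\triangleq\frac{\ln(1+b_iG_{ii})}{G_{ii}}.\tag{3}$$
*Whenever $G_{xz}>0$,*
$$\ln\frac{G_{xz}}{G'_{xz}}\ \le\ \frac{\sum_iG_{xi}\,y_i\,G_{iz}}{G_{xz}}.$$

*Proof.* We use the path expansion of a cofactor [18], which also describes the loop-erased walk [19]. It states that
$$G'_{xz}=\sum_{\mathcal P}\omega(\mathcal P)\,e^{-f_{\mathcal P}(b)},\qquad f_{\mathcal P}(b)\triangleq\ln\frac{\det(X+B)}{\det\big((X+B)[\mathcal V\setminus\mathcal P]\big)}.\tag{4}$$
Here $\mathcal P$ runs over the simple paths from $x$ to $z$, and $\omega(\mathcal P)$ is the product of $|X_{jk}|$ over the edges of $\mathcal P$. Empty products and determinants equal $1$.

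The derivative $\partial_if_{\mathcal P}(b)$ equals $g_i(X+B)-g_i((X+B)[\mathcal V\setminus\mathcal P])$, where the second term is $0$ if $i\in\mathcal P$. By (M2), this is the total weight of the closed walks at $i$ that meet $\mathcal P$. It is therefore non-increasing in $b$, and
$$f_{\mathcal P}(b)-f_{\mathcal P}(0)\le\sum_i\big(f_{\mathcal P}(b_ie_i)-f_{\mathcal P}(0)\big).$$

Write $\partial_if_{\mathcal P}(0)=\alpha_iG_{ii}$ with $0\le\alpha_i\le1$. By (M3) and the concavity of the logarithm,
$$f_{\mathcal P}(b_ie_i)-f_{\mathcal P}(0)=\ln\frac{1+b_iG_{ii}}{1+(1-\alpha_i)b_iG_{ii}}\le\alpha_i\ln(1+b_iG_{ii})=y_i\,\partial_if_{\mathcal P}(0).$$

Now draw $\mathcal P$ with probability $\omega(\mathcal P)e^{-f_{\mathcal P}(0)}/G_{xz}$. Jensen's inequality gives
$$\ln\frac{G_{xz}}{G'_{xz}}=-\ln\mathbb E\,e^{f_{\mathcal P}(0)-f_{\mathcal P}(b)}\le\sum_iy_i\,\mathbb E\,\partial_if_{\mathcal P}(0).$$
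Differentiating (4) at $b=0$ shows that $\mathbb E\,\partial_if_{\mathcal P}(0)=G_{xi}G_{iz}/G_{xz}$. ∎

**Lemma 3.** *Let $X$ be stable, $U=\operatorname{diag}(u)\ge0$, and $m_i\triangleq g_i(X)-g_i(X+U)$.*

*(i) If $d\in\mathbb R^N$ and $Y=X-\operatorname{diag}(d)$ is stable, then $\sum_im_id_i\le\sum_iu_ig_i(Y)$.*

*(ii) Let $s>0$ and $B=\operatorname{diag}(b)\ge0$, and suppose that $Y=X+B-s$ is stable. Define $y$ by (3) with $G=(X+U+s)^{-1}$. Then*
$$(s\ln2)\sum_im_i\ \le\ \sum_iu_ig_i(Y)+\sum_im_iy_i.$$

*Proof.* For stable $Z$, let
$$\Phi(Z)\triangleq\ln\frac{\det(Z+U)}{\det Z}=\int_0^1\sum_iu_i\,g_i(Z+\xi U)\,d\xi.$$
By (M2), $\Phi$ is convex in the diagonal, and $0\le\Phi(Z)\le\sum_iu_ig_i(Z)$. Its gradient at $X$ is $-m$. In (i), convexity gives $\Phi(Y)\ge\Phi(X)+\sum_im_id_i$, and the claim follows.

For (ii), consider
$$\Pi(G,s)\triangleq\sum_{k\ge1}\frac1k\Big(\operatorname{tr}\big[(G(U+s))^k\big]-\operatorname{tr}\big[(sG)^k\big]\Big).$$
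This is a power series in $s$ and the entries of $G$, with non-negative coefficients. For any stable $Z$ and $s'>0$, (M3) and the series for $-\ln\det(I-\cdot)$ give
$$\Phi(Z)=\Pi\big((Z+U+s')^{-1},s'\big),\tag{5}$$
with convergence in a neighborhood of that point. In particular, $\Phi(X)=\Pi(G,s)$ and $\Phi(Y)=\Pi(G',2s)$, where $G'=(G^{-1}+B)^{-1}$.

Let $H=G\operatorname{diag}(y)G$. If $G_{xz}=0$, then $G'_{xz}=H_{xz}=0$ by (M2), so we may discard these variables. Consider a monomial $s^n\prod G_{xz}^{n_{xz}}$. Passing from $(G,s)$ to $(G',2s)$ multiplies it by
$$\exp\Big(n\ln2-\sum n_{xz}\ln\frac{G_{xz}}{G'_{xz}}\Big)\ \ge\ 1+n\ln2-\sum n_{xz}\frac{H_{xz}}{G_{xz}},$$
by $e^\xi\ge1+\xi$ and Lemma 2. Summing over the monomials,
$$\Phi(Y)\ge\Phi(X)+(s\ln2)\frac{\partial\Pi}{\partial s}-\sum_{x,z}H_{xz}\frac{\partial\Pi}{\partial G_{xz}}.$$

By (5), for small $\xi$ we have
$$\Pi(G,s+\xi)=\Phi(X-\xi),\qquad \Pi\big((G^{-1}+\xi\operatorname{diag}(y))^{-1},s\big)=\Phi\big(X+\xi\operatorname{diag}(y)\big).$$
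Differentiating at $\xi=0$ gives $\partial\Pi/\partial s=\sum_im_i$ and $\sum H_{xz}\,\partial\Pi/\partial G_{xz}=\sum_im_iy_i$. The bounds on $\Phi$ now yield (ii). ∎

From here on, $\theta\le\Lambda^*$, $\mathcal T^*$ is an optimal set of size $K$, and $\mathcal F$, $u$, $M$ are the final values in Algorithm 1. We abbreviate
$$a_i\triangleq g_i(M-t),\qquad h_i\triangleq h_i(M+\theta).$$

**Lemma 4.** *(i) $h_i(M+t)\le24h_i$ for every $i$.*

*(ii) There is a set $\mathcal T_0\subseteq\mathcal T^*$ with $|\mathcal T_0|=|\mathcal F|$ such that $\lambda_{\min}(M+t-\operatorname{diag}(c))\ge0$, where $c_i=1/(2g_i(M+t))$ for $i\in\mathcal T_0$ and $c_i=0$ otherwise.*

*Proof.* (i) Let $r_i=h_i(Q_{\mathcal F}+t)/h_i(Q_{\mathcal F}+\theta)$. Adding $i\notin\mathcal F$ multiplies $\Psi_1$ by $r_i/12$, so $r_i<24$. For $i\in\mathcal F$, we have $g_i(Q_{\mathcal F}+t)=g/(1+g)<1$ with $g=g_i(Q_{\mathcal F\setminus\{i\}}+t)$, so $r_i<2$. Lemma 1(ii) transfers these bounds from $Q_{\mathcal F}$ to $M$.

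(ii) A positive diagonal similarity changes none of the quantities in the statement or in $\Psi_1$. By Sec. 3.1, we may therefore assume $(Q+t)\mathbf 1\ge0$.

Consider the continuous-time Markov chain that jumps from $x$ to $z$ at rate $-Q_{xz}$ and is killed at $x$ at rate $((Q+t)\mathbf 1)_x$. In addition, while at an anchor $f\in\mathcal F$, it is *absorbed at $f$* at rate $1$. Its matrix of expected occupation times is $(Q_{\mathcal F}+t)^{-1}$. Hence $k_f\triangleq(Q_{\mathcal F}+t)^{-1}e_f$ lists the probabilities of absorption at $f$, and the sets
$$\mathcal C_f\triangleq\{x:k_f(x)>2/3\},\qquad f\in\mathcal F,$$
are disjoint.

*Each $\mathcal C_f$ meets $\mathcal T^*$.* Fix $f$. Write $\mathcal C=\mathcal C_f$, $Z=Q_{\mathcal F\setminus\{f\}}$, $g=g_f(Z+t)$ and $g'=g_f(Z+\theta)$. Removing $f$ does not double $\Psi_1$, so
$$1+g>6(1+g').\tag{6}$$
We have $k_f=(Z+t)^{-1}e_f/(1+g)$. In particular $k_f(f)=g/(1+g)>2/3$, so $f\in\mathcal C$.

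The vector $v=k_f-\frac23\mathbf 1$ satisfies $(Z+t)v\le e_f/(1+g)$. It is non-positive outside $\mathcal C$, and $Z$ is a Z-matrix, so also $(Z[\mathcal C]+t)v_{\mathcal C}\le e_f/(1+g)$. Multiply by the non-negative inverse and read off entry $f$. This gives
$$(g-2)/3\le g_f(Z[\mathcal C]+t).$$

Suppose that $\mathcal C$ misses $\mathcal T^*$. Then $Q[\mathcal C]=Q_{\mathcal T^*}[\mathcal C]$, so (M1) gives $\lambda_{\min}(Z[\mathcal C])\ge\theta$. Applying Lemma 1(i) to $Z[\mathcal C]\mp\theta$ with $\alpha=1/2$,
$$g_f(Z[\mathcal C]+t)\le g_f(Z[\mathcal C])\le2g_f(Z[\mathcal C]+\theta)\le2g'.$$
Hence $1+g\le3+6g'$, which contradicts (6).

*The matched samples are separated.* Choose $i_f\in\mathcal C_f\cap\mathcal T^*$ for each $f$, and let $\mathcal T_0$ be the set of these nodes. Let $p$ be the probability that the chain started at $i_f$ visits another node of $\mathcal T_0$. After such a visit, it is absorbed at an anchor other than $f$ with probability above $2/3$. Thus $2p/3\le1-k_f(i_f)<1/3$, and $p<1/2$. By the strong Markov property, the chain visits at most $2$ distinct nodes of $\mathcal T_0$ in expectation, from any start.

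For $G=(Q_{\mathcal F}+t)^{-1}$, the probability of visiting $j$ from $x$ is $G_{xj}/G_{jj}$. Hence $\sum_{j\in\mathcal T_0}G_{xj}/G_{jj}\le2$. By Lemma 1(ii), this remains true for $G=(M+t)^{-1}$. So the row sums of $(M+t)^{-1}\operatorname{diag}(c)$ are at most $1$. By (M3), $M+t-\alpha\operatorname{diag}(c)$ is stable for all $0\le\alpha<1$. Let $\alpha\uparrow1$. ∎

**Lemma 5.** *(i) If $u_i>0$, then $u_ia_i>1/2$ and $a_i>Rh_i/12$.*

*(ii) If $i\notin\mathcal F$, then $(1-u_i)a_i<16$ or $a_i<43Rh_i$.*

*Proof.* Let $d_i$ be the power of two in $[3/(Rh_i),\,6/(Rh_i))$. Since $1\le h_i\le2/\theta$, both $d_i$ and $d_i/8$ are allowed step sizes.

(i) If $u_ia_i\le1/2$, then setting $u_i=0$ is a feasible move by (M3). It multiplies $\Psi_2$ by at least $4(1-u_ia_i)\ge2$, which is impossible. Hence $u_ia_i>1/2$.

We claim that $d_ia_i>1/2$, which gives the second inequality. This is clear if $u_i\le d_i$. Otherwise, suppose $d_ia_i\le1/2$, so that lowering $u_i$ by $d_i$ is feasible. This move multiplies $\det(M+\theta)\prod_j(1+u_j)$ by
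$$\big(1-d_i(h_i-1)\big)\Big(1-\frac{d_i}{1+u_i}\Big)\le e^{-d_ih_i/2}.$$
It therefore multiplies $\Psi_2$ by at least $e^{3/2}/2>2$, again a contradiction.

(ii) Raising $u_i$ by $d=\min\{d_i/8,\,1-u_i\}$ multiplies $\Psi_2$ by at least
$$\frac{1+da_i}{4e^{Rdh_i}}\ge\frac{1+da_i}{4e^{3/4}}.$$
This is below $2$, so $da_i<16$. The two possible values of $d$ give the two alternatives. ∎

We now combine the five lemmas.

*Proof of Proposition 2.* Let $X=M-t$. Take $m$ from Lemma 3, so that $0\le m_i\le a_i$, and take $\mathcal T_0$ and $c$ from Lemma 4. Define
$$E\triangleq\sum_im_i(u_i+c_i),\qquad\Gamma\triangleq\sum_iu_ih_i.$$

*Step 1: $E$ bounds the support.* Let $u_i>0$. By (M2), $g_i(X+U)\le g_i(X+u_ie_ie_i^\top)=a_i/(1+u_ia_i)$. Since $u_ia_i>1/2$, we get $m_i\ge a_i/3$. Lemma 5(i) then gives $m_iu_i\ge1/6$ and $m_iu_i\ge Ru_ih_i/36$. Summing over $i$,
$$|\operatorname{supp}u|\le6E,\qquad\Gamma\le\frac{36E}{R}\le\frac{\nu^2E}{450}.\tag{7}$$

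*Step 2: an upper bound on $E$.* Let
$$Y=\tfrac13Q_{\mathcal F}+\tfrac13\big(M+t-\operatorname{diag}(c)\big)+\tfrac13(M+t).$$
By Lemma 4(ii) and (M1), the average of the first two matrices has $\lambda_{\min}\ge0$. Lemmas 1(i) and 4(i) then show that $Y$ is stable and $g_i(Y)\le3g_i(M+t)\le72h_i$.

Also, $X-Y=\frac13\operatorname{diag}(u+c)-\frac53t$. Lemma 3(i) gives $E-5t\sum_im_i\le216\Gamma$. By (7), $216\Gamma\le E/2$, and so
$$E\le10\,t\sum_im_i.\tag{8}$$

*Step 3: comparison with the optimum.* Let $b_i=1-u_i$ for $i\in\mathcal T^*\setminus\mathcal F$, and $b_i=0$ otherwise. Then $M+B\ge Q_{\mathcal T^*}$, so $\lambda_{\min}(M+B-\theta)\ge0$. Put $s=\nu\theta/2$, and now let
$$Y=X+B-s=(M+B-\theta)+s.$$
Apply Lemma 1(i) to $M+B\mp\theta$ with $\alpha=\nu/4$. It shows that $Y$ is stable and $g_i(Y)\le4h_i/\nu$. Lemma 3(ii) gives
$$\frac{\nu\theta}{3}\sum_im_i\le\frac{4\Gamma}{\nu}+\sum_{i\in\mathcal T^*}m_iy_i.$$
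By (8), the left side is at least $\nu\theta E/(30t)$. By (7) and $t<\theta$, we have $4\Gamma/\nu\le\nu\theta E/(60t)$. Therefore,
$$\frac{\nu\theta}{60t}\,E\le\sum_{i\in\mathcal T^*}m_iy_i.\tag{9}$$

*Step 4: the contribution of one optimal sample.* The vector $y$ is defined from $G=(Q_{\mathcal F}+2U-t+s)^{-1}$. By (M2) and Lemma 1(i),
$$G_{ii}\ge g_i(Q_{\mathcal F}+2U+2\theta)\ge\tfrac12g_i(M+\theta)=\tfrac12(h_i-1).$$
The function $\ln(1+z)/z$ is decreasing for $z>0$, and it is at most $(1+\ln(1+z))/(1+z)$. We also have $b_i\le1$ and $1+\ln h_i\le\kappa$. Taking $z=(h_i-1)/2$ gives the second bound in
$$y_i\le\min\{b_i,\ 2\kappa/h_i\},$$
and the first follows directly from (3).

For $i\in\mathcal F$ we have $y_i=0$. For the other nodes, we use $m_i\le a_i$ and Lemma 5(ii). In all cases,
$$m_iy_i\le86\kappa R\qquad(i\in\mathcal T^*).\tag{10}$$
For $i\in\mathcal T_0$, Lemma 4(i) gives $c_i\ge1/(48h_i)$, and hence $y_i\le96\kappa c_i$. Thus
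$$\sum_{i\in\mathcal T_0}m_iy_i\le96\kappa E.\tag{11}$$

*Step 5: counting.* From (7), (9), (10) and $R\le2^{15}/\nu^2$,
$$|\operatorname{supp}u|\le6\cdot60\cdot86\,\frac{\kappa Rt}{\nu\theta}\,K\le2^{30}\frac{\kappa t}{\nu^3\theta}\,K.$$
Since $|\mathcal F|=|\mathcal T_0|\le K$, this proves (2).

Finally, let $t\le2^{-32}\theta/\kappa$. Then $\nu\ge0.9$ and $R\le2^{15}$. In (9), use (11) on $\mathcal T_0$ and (10) on the other $K-|\mathcal F|$ optimal samples. This gives
$$2^{25}\kappa E\le\Big(\frac{\nu\theta}{60t}-96\kappa\Big)E\le86\cdot2^{15}\,\kappa\,(K-|\mathcal F|).$$
Hence $|\operatorname{supp}u|\le6E\le K-|\mathcal F|$, and so $|\mathcal T|\le K$. ∎

## Appendix B. Proof of Proposition 3

Let $\mathcal H$ be a strongly connected directed graph without self-loops, with $n\ge2$ nodes and out-degree at most $\Delta$. Fix an integer $\ell\ge2$ and a rational $q\in(0,1)$.

Subdivide each edge of $\mathcal H$ into a path of $\ell$ edges, and let $P$ be the transition matrix of the simple random walk on the result. Give each node $x$ a *twin* $x'$, and set
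$$W_{xz}=qP_{xz},\qquad W_{xx'}=1-q,\qquad W_{x'x}=1.$$
This graph is strongly connected, has out-degree at most $\Delta+1$, and has $L_{rw}=I-W$. Recall that a *feedback vertex set* is a set of nodes that meets every directed cycle.

**Lemma 6.** *(i) Let $\mathcal T$ be a feedback vertex set of $\mathcal H$ such that every path in $\mathcal H-\mathcal T$ has at most $p$ nodes. If $q\le2^{-(p+1)\ell}$, then $\Lambda(\mathcal T)\ge q/4$.*

*(ii) From any sample set $\mathcal T$ with $\Lambda(\mathcal T)>q(\ln\Delta)/\ell$, one can compute a feedback vertex set of $\mathcal H$ with at most $|\mathcal T|$ nodes.*

*Proof.* (i) In the subdivided graph, let $d(x)$ be the largest number of steps that a walk from $x$ can take to first reach $\mathcal T$. Then $d=0$ on $\mathcal T$, and $d\le(p+1)\ell$ everywhere. Let $v_x=2^{d(x)}$. For $x\notin\mathcal T$ we have $(Pv)_x\le v_x/2$. For $x\in\mathcal T$ we have $q(Pv)_x\le1=v_x$.

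Set $v_{x'}=v_x/(1-q/4)$. Entry $x'$ of $(A_{\mathcal T}+L_{rw})v$ equals $(q/4)v_{x'}$. Entry $x$ is at least
$$\Big(1-\frac q2-\frac{1-q}{1-q/4}\Big)v_x\ge\frac q4\,v_x,$$
because $(1-3q/4)(1-q/4)\ge1-q$. Now apply (M1).

(ii) Map each node of $\mathcal H$ to itself and each subdivision node to the tail of its edge. Map each twin $x'$ to the image of $x$. We claim that the image of $\mathcal T$ is a feedback vertex set.

Suppose that it misses a cycle with $k$ edges. Then the subdivided cycle $\mathcal C$ and its set of twins $\mathcal C'$ contain no samples. The product of the $k\ell$ transition probabilities around $\mathcal C$ is at least $\Delta^{-k}$. So $P[\mathcal C]$ has a non-negative eigenvector $v$ with eigenvalue $r\in[\Delta^{-1/\ell},1]$.

Setting $v_{x'}=v_x$ gives $L_{rw}[\mathcal C\cup\mathcal C']\,v\le q(1-r)v$. By (M1), $\Lambda(\mathcal T)\le q(1-r)\le q(\ln\Delta)/\ell$, a contradiction. ∎

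*Proof of Proposition 3.* Minimum vertex cover is NP-hard on graphs of maximum degree $3$ [20], and we may assume that the graph is connected. Form $\mathcal H$ by replacing each edge with two opposite directed edges. The feedback vertex sets of $\mathcal H$ are exactly the vertex covers, and they satisfy Lemma 6(i) with $p=1$. Take $\Delta=3$ and $q=4^{-\ell}$.

If $K$ is the size of a minimum vertex cover, then $\Lambda^*\ge q/4$ and $\eta\le4^{\ell+1}$. An algorithm with ratio at most $\ell/5$ then returns $K$ samples with
$$\Lambda(\mathcal T)\ge\frac{5q}{4\ell}>\frac{q\ln3}{\ell}.$$
By Lemma 6(ii), they yield a vertex cover of size at most $K$. So running the algorithm for every $K\le n$, within its time bound, and keeping the smallest cover found solves minimum vertex cover.

For (a), take $\ell=\lfloor\log_4\eta_0\rfloor-1$. Then $4^{\ell+1}\le\eta_0$ and $\ell/5\ge\frac2{15}\log_4\eta_0\ge(\ln\eta_0)/11$.

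For (b), take $\ell=n^j$ for a fixed integer $j>1/\epsilon$. The instance has $N\le6n\ell$ nodes, and its weights have $O(\ell)$ bits. For large $n$, we have $N^{1-\epsilon}\le\ell/5$.

For (c), it suffices to treat each strongly connected component $\mathcal H$ of the input separately. Take $p=\Delta=n$, $\ell=\lceil5\alpha\ln n\rceil$ and $q=2^{-(n+1)\ell}$, and again try every $K\le n$. When $K$ is the size of a minimum feedback vertex set, the algorithm returns at most $\alpha K$ samples with $\Lambda(\mathcal T)\ge q/(4\alpha)>q(\ln n)/\ell$. Lemma 6(ii) turns them into a feedback vertex set of size at most $\alpha K$. ∎
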